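# Sharp Thresholds for ℓ₁-Regularized Selection in Time-Series Regressions with Few Moments

Claude

*Autonomous unpublished manuscript*

**JEL:** C22.

**Keywords:** sparse models, adaLASSO, sign consistency, martingale differences, heavy tails, minimax bounds.

**Abstract:** We study variable selection in a linear time-series model with $T$ observations, $n$ candidate regressors and at most $s$ relevant ones. The errors are martingale differences with $q\ge2$ moments and arbitrary conditional heteroskedasticity, and the relevant regressors have $p>2$ moments. Beyond a lower bound on sparse eigenvalues, we impose no stationarity, no mixing and no tail condition on the irrelevant regressors. We show that an iterated adaptive LASSO with winsorized regressors is sign consistent with exponentially many candidates and leads to the oracle property. When $1/p+1/q\ge1/2$, the smallest coefficient only has to dominate
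$$s^{2/(q(p-2))}\big(s^{1/q}+\sqrt{\log n}\big)/\sqrt T,$$
and a matching lower bound holds for all estimators. Under the product-moment condition of order $m\ge2$ used by Medeiros and Mendes, we raise the admissible number of candidates from $o(T^{m/2})$ to $o(T^{m-1})$ and prove that this limit is exact.

## 1. Introduction

This paper asks how small a coefficient can be, and among how many candidates it can hide, if it is to be found in a dynamic regression with heavy-tailed, conditionally heteroskedastic errors. We seek sign consistency: with probability tending to one, every estimated coefficient has the correct sign, zeros included.

Our starting point is Theorem 1 of Medeiros and Mendes (2015), henceforth MM. They prove sign consistency of the adaptive LASSO (adaLASSO) of Zou (2006) when the errors $u_t$ are martingale differences and all products $x_{it}u_t$ have $m$ moments. With well-behaved eigenvalues, their conditions require the smallest non-zero coefficient to satisfy
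$$\theta_{\min}\gg n^{1/m}\sqrt{s/T}.$$
Under exponential tails they replace $n^{1/m}$ by $(\log nT)^{5/2}$. Both results assume that suitable initial weights are available.

We construct the weights and show that $\theta_{\min}\gg\rho_T$ is enough, where
$$
\rho_T=\begin{cases}
s^{\frac{2}{q(p-2)}}\,\big(s^{1/q}+\sqrt{\log n}\big)/\sqrt T, & 1/p+1/q\ge 1/2,\\[1mm]
\big(\sqrt s+s^{1/p}\sqrt{\log n}\big)/\sqrt T, & 1/p+1/q<1/2.
\end{cases}\tag{1}
$$
Here the errors have $q\ge2$ moments and the relevant regressors have $p>2$ moments. For bounded $s$, this is the Gaussian threshold $\sqrt{\log n/T}$, although the errors may have only a finite variance. With four moments, the requirement $\sqrt{sn/T}$ of MM falls to $(\sqrt s+s^{1/4}\sqrt{\log n})/\sqrt T$, which is also below their requirement under exponential tails. We prove that the first line of (1) is the minimax threshold, jointly in $s$, $n$ and $T$.

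Later work has mostly kept a polynomial dependence on $n$ or restricted the serial dependence. Adamek et al. (2023), under near-epoch dependence, use penalties of order at least $n^{1/m}/\sqrt T$. So does Nishiyama (2026) for martingale errors with unbounded volatility. Wong et al. (2020) and Masini et al. (2022) obtain logarithmic rates from sub-Weibull tails and mixing or mixingale conditions. Wang and Tsay (2023) truncate strongly mixing data and attain Gaussian estimation rates with four moments. Their rates with fewer moments are slower, in a framework that also allows misspecification.

The closest selection result is that of Han and Tsay (2020), which we quote from its 2017 arXiv version. It assumes functional dependence, an irrepresentable condition and more than four moments of the regressors. It needs signals of order at least $\sqrt{s\log n/T}$, plus a term that is polynomial in $n$ when the regressors are nearly independent. For independent observations, see Ndaoud and Tsybakov (2020), Hermann and Holzmann (2020), Pan et al. (2021) and Zhou et al. (2026). We know of no earlier result giving the threshold (1).

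Several of our ingredients are known. Repeated reweighting follows Zhang (2010, 2013), and geometrically decreasing penalties follow Wang et al. (2014). Penalty loadings based on self-normalization are due to Belloni et al. (2012); Kock et al. (2024) develop loadings for autoregressions. Truncation appears in Fan et al. (2021), and bounded instruments in So and Shin (1999). We add two devices. The first is a loading that dominates the score whatever the volatility process. The second is a shrinking penalty that absorbs the winsorizing error, which permits the low winsorizing level needed for (1).

Three qualifications are in order. Our eigenvalue condition concerns slightly more than order $s$ variables. The hyper-parameters depend on bounds for population quantities, as they do in the theory of MM. We do not claim that the second line of (1) is optimal when $s$ grows.

Section 2 sets out the assumptions and the estimator, and Section 3 gives the main results. Section 4 contains the lower bound. Section 5 returns to the moment conditions of MM. Sections 6 and 7 treat tuning and an example, and Section 8 concludes. The proofs are in the appendices.

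## 2. Definition, Notation and Assumptions

The model is
$$y_t=\theta_0'x_t+u_t,\qquad t=1,\dots,T,$$
or $Y=X\theta_0+U$, where $X$ has columns $X_1,\dots,X_n$. The law of the data may change with $T$, and $n\to\infty$. The support $S$ of $\theta_0$ satisfies $1\le|S|\le s\le n$, and $\theta_{\min}=\min_{i\in S}|\theta_{0i}|$.

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. For $a\in\mathbb R^T$, let $\|a\|_{T,r}=(T^{-1}\sum_t|a_t|^r)^{1/r}$, $\|a\|_{T,\infty}=\max_t|a_t|$ and $\|a\|_T=\|a\|_{T,2}$. A vector is $k$-sparse if it has at most $k$ non-zero entries.

**Assumption (DGP).** *There is a filtration for which $x_t$ and $u_{t-1}$ are $\mathcal F_t$-measurable. For fixed finite constants $p\ge2$, $q\ge2$ and $c_0$, and for all $t$:*

1. $\mathbb E(u_t\mid\mathcal F_t)=0$;
2. $\mathbb E|u_t|^q\le c_0$;
3. $\mathbb E|x_{it}|^p\le c_0$ *for $i\in S$.*

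**Remark 1.** These moments are unconditional. The conditional variance of $u_t$ may be unbounded and may depend on the regressors and the past in any way. The regressors may include lags of $y_t$, and $x_{it}u_t$ may have infinite variance.

**Assumption (DESIGN).** *There are an integer $k=k_T\ge2$ and a number $\phi=\phi_T\in(0,1]$, with $k\phi/s\to\infty$, such that with probability tending to one*
$$\|Xv\|_T^2\ge\phi\|v\|^2\quad\text{for every $k$-sparse }v.\tag{2}$$

**Remark 2.** DESIGN replaces both the eigenvalue condition and the condition on the weights in MM. The latter requires every irrelevant variable to receive a larger weight than every relevant one. MM verify it through a restricted eigenvalue condition and concentration of the full Gram matrix. Appendix A verifies (2) without such concentration.

We now define the estimator. Fix hyper-parameters $M\ge1$, $\lambda>0$ and $r_*>0$. Let $Z$ have entries $z_{it}=\operatorname{sign}(x_{it})\min\{|x_{it}|,M\}$. Put $\nu=\max\{p,\,2q/(q-2)\}$, with $\nu=\infty$ if $q=2$, and
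$$d_i=\max\{1,\|Z_i\|_{T,\nu}\},\qquad b_i=\|X_i-Z_i\|_T+\frac{\|X_i\|_T}{\sqrt{k-1}}.$$
Given a current value $\theta$ and a radius $r$, define the penalty levels and adaptive weights
$$\lambda_i=\max\{\lambda d_i,\ \sqrt\phi\,r\,b_i\},\qquad w_i=I(\phi|\theta_i|\le128\lambda_i).$$
The update is any solution of the weighted LASSO problem
$$\theta^+\in\arg\min_{\vartheta}\ \tfrac12\|Y-X\theta-Z(\vartheta-\theta)\|_T^2+\sum_{i=1}^nw_i\lambda_i|\vartheta_i|.\tag{3}$$
A solution exists, because the objective is coercive once the unpenalized columns are projected out. The residual $Y-X\theta$ uses the original regressors, and only the increment uses $Z$. This keeps winsorizing from biasing the estimator.

Let $L$ be the smallest non-negative integer with $2^Lr_*\ge(\|Y\|_T+T)/\sqrt\phi$. Start from $\theta=0$ and apply (3) successively with $r=2^Lr_*,2^{L-1}r_*,\dots,r_*$. Call the result $\tilde\theta$. The *winsorized adaLASSO* is
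$$\hat\theta_i=\tilde\theta_i\,I(|\tilde\theta_i|>r_*),\qquad i=1,\dots,n.$$

Let $H(M)=\max_{i\in S,\,t\le T}\mathbb E(|x_{it}|-M)_+^2$. By DGP(3), $H(M)\le c_0M^{2-p}$.

**Assumption (REG).** *The hyper-parameters are non-random and satisfy:*

1. $1\le M\le e^n$ *and* $sH(M)/\phi\to0$;
2. $T\lambda^2/\log n\to\infty$;
3. $M^{1-p/\nu}\big(s^{1/\nu}\lambda+\sqrt{s/T}\big)/(\phi r_*)\to0$.

## 3. Main Results

**Theorem 1 (Sign consistency).** *Suppose DGP, DESIGN and REG hold and $\theta_{\min}\ge2r_*$. Then*
$$\Pr\Big[\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta_0)\ \text{ and }\ \|\hat\theta-\theta_0\|\le r_*/2\Big]\to1 .$$

The theorem covers every triangular array, so the convergence is uniform over any class on which the assumptions hold uniformly. The tuning of Section 6 gives the following form.

**Corollary 1.** *Suppose DGP and DESIGN hold with constant $\phi$, and $\theta_{\min}\ge a_T$. The winsorized adaLASSO, tuned as in Section 6, is sign consistent in each of these cases:*

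*(a) $p>2$ and $a_T/\rho_T\to\infty$;*

*(b) $p=2$, $s$ is bounded, the variables $x_{it}^2$ with $i\in S$ are uniformly integrable over $i,t,T$, and $a_T/\sqrt{\log n/T}\to\infty$.*

Thus, under DESIGN, a fixed number of coefficients of fixed size is recovered whenever $\log n=o(T)$.

The estimator $\hat\theta$ also supplies initial weights for the ordinary adaLASSO. For fixed $\tau>0$ and $\mu=\mu_T\ge0$, let $\check\theta$ minimize
$$\|Y-X\theta\|^2+\mu\sum_{i:\hat\theta_i\ne0}|\hat\theta_i|^{-\tau}|\theta_i|,$$
subject to $\theta_i=0$ whenever $\hat\theta_i=0$. Let $\hat\theta_{ols}$ be the least squares estimator based on the columns in $S$.

**Theorem 2 (Oracle property).** *Under the conditions of Theorem 1, suppose $\mu\sqrt s/(\phi\,\theta_{\min}^\tau\sqrt T)\to0$. Then $\Pr(\check\theta_{S^c}=0)\to1$ and*
$$\sup_{\|\alpha\|=1}\Big|\sqrt T\alpha'(\check\theta_S-\theta_{0S})-\sqrt T\alpha'(\hat\theta_{ols}-\theta_{0S})\Big|=o_p(1).$$
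*If also $\mathbb E(x_{it}u_t)^2\le c_0$ for all $t$ and $i\in S$, then $\check\theta$ is sign consistent.*

## 4. Smallest Detectable Coefficients

The powers of $s$ in (1) arise because the only dates that carry information about a coefficient may be the most volatile ones. Put $\beta=2/(q(p-2))$.

**Theorem 3.** *Let $p>2$, $q\ge2$, $s^2\le n$, $k/s\to\infty$ and $k\,s^{2/(p-2)}\log n=o(T)$. Suppose*
$$0<a_T=O\Big(s^\beta\big(s^{1/q}+\sqrt{\log n}\big)/\sqrt T\Big).$$
*There are finite families $\mathcal P_T$ of strictly stationary processes with $|S|\le s$ and $\theta_{\min}\ge a_T$ such that*
$$\liminf_{T\to\infty}\ \inf_{\hat S}\ \max_{P\in\mathcal P_T}P(\hat S\ne S)>0,$$
*where the infimum is over all estimators of the support. These families satisfy DGP with $c_0$ depending only on $(p,q)$, and satisfy DESIGN uniformly with $\phi=1/24$.*

Take $1/p+1/q\ge1/2$, with the constants and growth conditions of Theorem 3. Together with Corollary 1, it shows that **uniformly consistent selection is possible if and only if $a_T/\rho_T\to\infty$**. For bounded $s$, the same holds for all $p>2$ and $q\ge2$.

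## 5. Polynomially Large Number of Covariates

Corollary 1 needs slightly more than bounded variances of the relevant regressors. MM instead restrict the products $x_{it}u_t$. When variances are uniformly bounded, their assumptions on the data with $m\ge2$ imply DGP with $p=q=2$, together with the following.

**Assumption (PRODUCT).** *$\max_{i\le n}\|X_i\|_T=O_p(1)$, and for a fixed $m\ge2$, $\mathbb E|x_{it}u_t|^m\le c_0$ for all $i\le n$ and all $t$.*

**Theorem 4.** *(a) Under DGP with $p=q=2$ and PRODUCT,*
$$\max_{i\le n}\Big|T^{-1/2}\sum_{t=1}^Tx_{it}u_t\Big|=O_p\big(n^{1/(2m-2)}\big).$$

*(b) Suppose in addition that DESIGN holds, $\theta_{\min}\ge a_T$, and*
$$\frac{n^{1/(2m-2)}+\sqrt s}{\phi\,a_T\sqrt T}\to0 .$$
*Then the estimator of Section 2, computed with $Z=X$, $d_i=1$, $\lambda=\phi a_T/256$ and $r_*=a_T/2$, is sign consistent.*

*(c) Let $k\to\infty$ and $k\log n=o(T)$. There are finite families of strictly stationary processes that satisfy DGP with $p=q=2$, PRODUCT and DESIGN uniformly, with $s=2$, $\phi=1/4$ and*
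$$\theta_{\min}\ge\min\{1,(n/T^{m-1})^{1/m}\},$$
*on which every estimator of $S$ has maximal error probability at least $1/2$.*

For fixed $s$ and $\phi$, the condition $n=o(T^{m-1})$ is therefore necessary and sufficient for recovering coefficients of every fixed size in this class. The conditions of MM require $n=o(T^{m/2})$. Part (c) also shows that uniform integrability cannot be dropped from Corollary 1(b).

MM use their product moments and their lower bound on the penalty to control the maximum in part (a); see their Lemma 4. With uniformly bounded variances and $m\ge2$, part (a) therefore replaces $n^{1/m}$ by $n^{1/(2m-2)}$ in the conditions of their Theorems 1 and 2, with no change to their estimator.

## 6. Selection of Hyper-parameters

For Corollary 1(a), choose $\gamma=\gamma_T\to\infty$ with $1\le\gamma\le n$ and $\gamma^2\rho_T/a_T\to0$. Set
$$M=\gamma s^{1/(p-2)},\qquad\lambda=\gamma\sqrt{\log n/T},\qquad r_*=a_T/2.\tag{4}$$
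For part (b), take $M=\gamma$ and replace $\rho_T$ by $\sqrt{\log n/T}$.

The procedure thus uses $(p,q,s,k,\phi,a_T)$. It does not use $c_0$ or any measure of serial dependence. If $\|Y\|_T$ and $1/a_T$ grow at most polynomially in $T$, it solves $O(\log T)$ LASSO problems.

## 7. Example: Dynamic Regression with GARCH Errors

Let $x_t=(y_{t-1},\chi_{t-1}')'$ be generated by the stationary causal solution of
$$y_t=\psi y_{t-1}+\delta'\chi_{t-1}+u_t,\qquad\chi_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j},$$
$$u_t=h_t^{1/2}\epsilon_{0t},\qquad h_t=\pi_0+\pi_1h_{t-1}+\pi_2u_{t-1}^2 .$$
Here $|\psi|<1$, $\pi_0>0$ and $\pi_1,\pi_2\ge0$ are fixed, and $\Psi_0=I$. The quantities $\|\delta\|$, $\sum_j\|\Psi_j\|_{op}$ and $\mathbb Eu_t^4$ are bounded. All scalar innovations, namely the $\epsilon_{0t}$ and the coordinates of the $\epsilon_t$, are independent, with mean zero, unit variance and bounded fourth moments.

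Independence gives $\mathbb E(v'\epsilon_t)^4\le C\|v\|^4$. By Minkowski's inequality, DGP holds with $p=q=4$.

For DESIGN, fix a unit vector $v=(v_1,v_-')'$ and condition on the innovations up to date $t-2$. Then $W=v'x_t$ is a constant plus $v_1h_{t-1}^{1/2}\epsilon_{0,t-1}+v_-'\epsilon_{t-1}$. Conditionally, $\mathbb EW^2\ge\min\{1,\pi_0\}$ and $\mathbb EW^4\le C(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives condition (5) of Appendix A with $\Delta=1$. Hence DESIGN holds with constant $\phi$ whenever $s\log(nT)=o(T)$.

Sign consistency and the oracle property then follow for
$$\theta_{\min}\gg\big(\sqrt s+s^{1/4}\sqrt{\log n}\big)/\sqrt T .$$
With four moments, the conditions derived for regressions with GARCH errors in Section 7 of MM require $n=o(\sqrt T)$.

## 8. Conclusion

A martingale difference error with finite variance is compatible with selection among exponentially many regressors, without mixing conditions. When $1/p+1/q\ge1/2$, we have identified the exact order of the smallest recoverable coefficient. If the relevant regressors have only bounded variances and the products have $m$ moments, the dimension limit is $T^{m-1}$. We leave open fully data-driven tuning and the exact dependence on $s$ when $1/p+1/q<1/2$.

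## Appendix A. Satisfying Assumptions

Suppose $\Omega$ has smallest eigenvalue at least a constant $2\phi$, and $\max_{i,j}|(X'X/T-\Omega)_{ij}|=o_p(1/s)$. Since $\|v\|_1^2\le k\|v\|^2$ for $k$-sparse $v$, DESIGN holds if $k/s\to\infty$ slowly enough.

The next result avoids concentration of the Gram matrix. It is a sparse version of the martingale small-ball argument of Simchowitz et al. (2018).

**Proposition 1.** *Let $x_t$ be adapted to a filtration $\{\mathcal G_t\}$. Suppose that, for constants $c_1,c_2\in(0,1]$ and an integer $\Delta=\Delta_T\ge1$,*
$$\Pr\big(|v'x_t|\ge c_1\mid\mathcal G_{t-\Delta}\big)\ge c_2\quad\text{a.s., for all $t$ and all unit }v.\tag{5}$$
*Suppose also that $\mathbb E|x_{it}|^\alpha\le c_0$ for all $i,t$ and some fixed $\alpha>0$. If $\Delta k\log(nT)=o(T)$, then (2) holds with $\phi=c_1^2c_2/8$ and probability tending to one.*

*Proof.* Fix a unit vector $v$. Apply Azuma's inequality to the indicators $I(|v'x_t|\ge c_1)$ in each residue class modulo $\Delta$. Outside an event of probability at most $\Delta\exp(-c_2^2\lfloor T/\Delta\rfloor/8)$, a fraction of at least $c_2/2$ of them equal one. In that case $\|Xv\|_T\ge2\sqrt\phi$.

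Put $Q=(nT)^{2/\alpha}$. By Markov's inequality, $\max_{i,t}|x_{it}|\le Q$ with probability tending to one. Then $v\mapsto\|Xv\|_T$ is $\sqrt kQ$-Lipschitz on each coordinate subspace of dimension $\min\{k,n\}$. Cover the unit sphere of each such subspace by a net of mesh $\sqrt\phi/(\sqrt kQ)$. The nets have $\exp\{O(k\log nT)\}$ points in total. A union bound gives $\|Xv\|_T\ge2\sqrt\phi$ on all of them with probability tending to one, and (2) follows. □

## Appendix B. Proofs

Write $g=Z'U/T$, $\sigma_t^2=\mathbb E(u_t^2\mid\mathcal F_t)$ and $B(v)=\sum_ib_i|v_i|$. Let $\mathcal E_T$ be the event on which the following hold:

- **(E1)** $\|(X-Z)v\|_T\le B(v)$ and $\sqrt\phi\|v\|\le\|Zv\|_T+B(v)$ for all $v\in\mathbb R^n$;
- **(E2)** $\|b_S\|\le\sqrt\phi/128$;
- **(E3)** $|g_i|\le\lambda d_i/2$ for all $i$;
- **(E4)** $\|g_S\|\le\phi r_*/128$;
- **(E5)** $\phi|\theta_{0i}|\ge256\lambda d_i$ for all $i\in S$.

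### B.1. Minimal eigenvalue

**Lemma 1.** *Under DGP(3), DESIGN and REG(1), conditions (E1) and (E2) hold with probability tending to one. If $Z=X$, REG(1) is not needed.*

*Proof.* The first inequality in (E1) is the triangle inequality. For the second we use Maurey's sampling argument, as in the transfer principle of Oliveira (2016).

Work on the event (2), where $\|X_i\|_T>0$ for all $i$. Let $A=X'X/T-\phi I$, fix $v\ne0$, and put $D=\sum_i\|X_i\|_T|v_i|$. Let the random vector $W$ equal $D\operatorname{sign}(v_i)e_i/\|X_i\|_T$ with probability $\|X_i\|_T|v_i|/D$. With the data held fixed, $\mathbb EW=v$ and $W'AW\le D^2$. The average $\bar W$ of $k$ independent copies is $k$-sparse, so
$$0\le\mathbb E\,\bar W'A\bar W\le(1-1/k)\,v'Av+D^2/k .$$
Hence
$$\sqrt\phi\|v\|\le\|Xv\|_T+D/\sqrt{k-1}\le\|Zv\|_T+B(v).$$
Finally, $\mathbb E\|b_S\|^2\le2sH(M)+2sc_0^{2/p}/(k-1)=o(\phi)$, where the first term is absent if $Z=X$. Markov's inequality gives (E2). □

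### B.2. Bounding the empirical process

**Lemma 2.** *Under DGP and REG, if $\theta_{\min}\ge2r_*$, then (E3)–(E5) hold with probability tending to one.*

*Proof.* Put $\omega_t=(u_t^2+\sigma_t^2)^{1/2}$ and $R=\|\omega\|_{T,q}$. Jensen's inequality gives $\mathbb ER^q\le2^{q/2}c_0$, so $R=O_p(1)$. Since $2/\nu+2/q\le1$, Hölder's inequality gives, simultaneously for all $i$,
$$\sum_tz_{it}^2(u_t^2+\sigma_t^2)\le Td_i^2R^2.\tag{6}$$

*Condition (E3).* Fix $A>0$. Since $1\le d_i\le M\le e^n$, we have $2^j\le d_i<2^{j+1}$ for one of at most $2n$ integers $j\ge0$. If $R\le A$ and (E3) fails, then for some such pair $(i,j)$,
$$\Big|\sum_tz_{it}u_t\Big|>T\lambda2^{j-1}\quad\text{and}\quad\sum_tz_{it}^2(u_t^2+\sigma_t^2)\le T4^{j+1}A^2 .$$
By (C1) in Appendix C and a union bound, (E3) fails with probability at most
$$\Pr(R>A)+4n^2\exp\{-T\lambda^2/(32A^2)\}.$$
Use REG(2) as $T\to\infty$, and then let $A\to\infty$.

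*Condition (E5).* Put $\Lambda=M^{1-p/\nu}$ and $\kappa_i=\max\{1,\|X_i\|_{T,p}^p\}$. Then $d_i\le\Lambda\kappa_i^{1/\nu}$. For finite $\nu$ this follows from $|z_{it}|^\nu\le M^{\nu-p}|x_{it}|^p$, and for $\nu=\infty$ it says $d_i\le M$. Since $\sum_{i\in S}\kappa_i=O_p(s)$ and $\nu\ge2$,
$$\max_{i\in S}d_i=O_p(\Lambda s^{1/\nu}),\qquad\sum_{i\in S}d_i^2=O_p(s\Lambda^2).\tag{7}$$
The first bound, REG(3) and $\theta_{\min}\ge2r_*$ give (E5).

*Condition (E4).* The increasing process $Q_t=\sum_{j\le t}\sigma_j^2\|z_{S,j}\|^2$ is $\mathcal F_t$-measurable. By (6) and (7), $Q_T=O_p(Ts\Lambda^2)$. Let $I_t=I(Q_t\le ATs\Lambda^2)$. Orthogonality of martingale differences yields
$$\mathbb E\Big\|\sum_tI_tz_{S,t}u_t\Big\|^2=\mathbb E\sum_tI_t\sigma_t^2\|z_{S,t}\|^2\le ATs\Lambda^2 .$$
For large $A$, all $I_t$ equal one with probability arbitrarily close to one. Thus $\|g_S\|=O_p(\Lambda\sqrt{s/T})$, which is $o_p(\phi r_*)$ by REG(3). □

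### B.3. Each update halves the error

**Lemma 3.** *On $\mathcal E_T$, let $r\ge r_*$ and suppose*
$$\|\theta-\theta_0\|\le r,\qquad B(\theta-\theta_0)\le\sqrt\phi\,r/8.\tag{8}$$
*Then every solution $\theta^+$ of (3) satisfies (8) with $r/2$ in place of $r$.*

*Proof.* Rescale as follows, keeping the $d_i$ fixed. Divide $X$, $Z$ and $b$ by $\sqrt\phi$; divide $Y$ and $U$ by $\sqrt\phi\,r$; divide all coefficient vectors by $r$; and divide $\lambda$ and the $\lambda_i$ by $\phi r$. The weights are unchanged, and the objective is divided by $\phi r^2$. We may therefore take $\phi=r=1$, and then $\|g_S\|\le1/128$.

Let $J=\{i:w_i=0\}$ and $N=(S\cup J)^c$. For $i\in J\setminus S$ we have $\lambda_i<|\theta_i-\theta_{0i}|/128$. For $i\in S\setminus J$, either $\lambda_i=b_i$, or $\lambda_i=\lambda d_i$. In the latter case (E5) gives
$$|\theta_i-\theta_{0i}|\ge256\lambda_i-128\lambda_i=128\lambda_i .$$
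By (8) and (E2),
$$\Big(\sum_{i\in J\setminus S}\lambda_i^2\Big)^{1/2}\le\frac1{128},\qquad\Big(\sum_{i\in J\triangle S}\lambda_i^2\Big)^{1/2}\le\frac2{128}.\tag{9}$$

Put $v=\theta^+-\theta_0$ and $h=(X-Z)(\theta_0-\theta)$. By (E1) and (8), $\|h\|_T\le1/8$. The residual in (3) equals $U+h-Z(\vartheta-\theta_0)$. Comparing the objective at $\theta^+$ and at $\theta_0$ gives
$$\tfrac12\|Zv\|_T^2+\sum_{i\in N}\lambda_i|v_i|\le g'v+T^{-1}h'Zv+\sum_{i\in S\setminus J}\lambda_i|v_i| .$$
We have $T^{-1}h'Zv\le\frac14\|Zv\|_T^2+\frac1{64}$. By (E3) and (E4),
$$g'v\le\frac{\|v\|}{128}+\frac12\sum_{i\notin S}\lambda_i|v_i|.$$
Combining these bounds with (9),
$$\tfrac14\|Zv\|_T^2+\tfrac12\sum_{i\in N}\lambda_i|v_i|\le\frac{3\|v\|}{128}+\frac1{64}.\tag{10}$$
Since $b_i\le\lambda_i$, it follows from (E2), (9) and (10) that
$$B(v)\le\frac{2\|v\|}{128}+\sum_{i\in N}\lambda_i|v_i|\le\frac{\|v\|}{16}+\frac1{32}.\tag{11}$$

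Suppose $\|v\|>1/2$. Then (10) gives $\|Zv\|_T^2\le\frac7{16}\|v\|^2$, and (11) gives $B(v)\le\|v\|/8$. By (E1), $1\le\sqrt7/4+1/8$, which is false. Hence $\|v\|\le1/2$, and (11) gives $B(v)\le1/16$. □

### B.4. Proofs of Theorem 1 and Corollary 1

By Lemmas 1 and 2, DESIGN and DGP(2), the events $\mathcal E_T$, (2) and $\{\|U\|_T\le T\}$ hold together with probability tending to one. Work on their intersection, with $T$ so large that $k\ge s$. Then
$$\sqrt\phi\|\theta_0\|\le\|X\theta_0\|_T\le\|Y\|_T+T\le\sqrt\phi\,2^Lr_* .$$
Also $B(\theta_0)\le\|b_S\|\|\theta_0\|$. By (E2), $\theta=0$ satisfies (8) with $r=2^Lr_*$.

Lemma 3 is deterministic, so it can be applied $L+1$ times although $L$ is random. It gives $\|\tilde\theta-\theta_0\|\le r_*/2$. Coordinates outside $S$ are then at most $r_*/2$ in absolute value and are set to zero. Those in $S$ have the correct sign and absolute value at least $3r_*/2$, so they are kept. This proves Theorem 1.

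For Corollary 1(a), use (4). We have $sH(M)\le c_0\gamma^{2-p}\to0$, and $M\le n^{1+1/(p-2)}\le e^n$ eventually. This gives REG(1), and REG(2) is immediate. Further,
$$M^{1-p/\nu}\big(s^{1/\nu}\lambda+\sqrt{s/T}\big)\le\gamma^2s^{\frac{1-p/\nu}{p-2}}\,\frac{s^{1/\nu}\sqrt{\log n}+\sqrt s}{\sqrt T}=\gamma^2\rho_T .$$
The equality is clear when $1/p+1/q<1/2$, since then $\nu=p$. Otherwise $1/\nu=1/2-1/q$, and it follows from
$$\frac{1-p/\nu}{p-2}+\frac1\nu=\frac{2}{q(p-2)} .$$
Thus REG(3) holds. In case (b), uniform integrability gives $H(\gamma)\to0$, and the numerator in REG(3) is $O(\gamma^2\sqrt{\log n/T})$. □

### B.5. Proof of Theorem 2

On the event of Theorem 1, $\hat\theta$ has support $S$ and $|\hat\theta_i|\ge3\theta_{\min}/4$ for $i\in S$. Hence $\check\theta_{S^c}=0$. The Karush–Kuhn–Tucker conditions give
$$2X_S'X_S(\check\theta_S-\hat\theta_{ols})=-\mu\zeta,\qquad|\zeta_i|\le(3\theta_{\min}/4)^{-\tau}.$$
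On the event (2),
$$\sqrt T\|\check\theta_S-\hat\theta_{ols}\|\le\frac{(4/3)^\tau\mu\sqrt s}{2\phi\,\theta_{\min}^\tau\sqrt T}\to0 .$$
Under the additional moment condition, $\mathbb E\|X_S'U\|^2\le c_0sT$. Therefore $\|\check\theta_S-\theta_{0S}\|=O_p(\sqrt{s/T}/\phi)$. This is $o_p(\theta_{\min})$ by REG(3), which gives sign consistency. □

### B.6. Proof of Theorem 3

Write $a=a_T$, $\rho_1=s^\beta\sqrt{\log n/T}$ and $\rho_2=s^{\beta+1/q}/\sqrt T$. Choose a constant $C\ge1$ with $a\le C\max\{\rho_1,\rho_2\}$, and put $\Gamma=4C$. We use the following independent variables:

- standard normal variables $\xi_{it}$ and $\eta_t$;
- Bernoulli variables $D_t$ with mean $\varepsilon\le1/2$, specified below;
- a single variable $V$, equal to $\Gamma$ with probability $\Gamma^{-q}$ and to $1$ otherwise.

Call date $t$ *turbulent* if $D_t=1$ and *calm* otherwise. Set
$$u_t=V\varepsilon^{-D_t/q}\eta_t .$$
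The regressors below are independent of $V$ and $\{\eta_t\}$, and their law does not depend on $\theta_0$. Hence DGP(1) holds, and $\mathbb E|u_t|^q\le4\mathbb E|\eta_t|^q$. Given $V=\Gamma$, the Kullback–Leibler divergence between the laws of $(y_t,x_t,D_t)_{t\le T}$ under $\theta$ and $\bar\theta$ is
$$\frac{T}{2\Gamma^2}\,\mathbb E\big[\varepsilon^{2D_t/q}\{x_t'(\theta-\bar\theta)\}^2\big].\tag{12}$$
Revealing auxiliary variables to the estimator cannot increase the smallest attainable error. In both constructions $\varepsilon T\to\infty$. With probability tending to one, there are thus at least $\varepsilon T/2$ turbulent dates and $T/4$ calm dates.

*Case 1: $\rho_1\ge\rho_2$.* Take $\varepsilon=s^{-2/(p-2)}/2$. Form $s$ disjoint blocks of $N=\lfloor n/s\rfloor$ indices. Since $s^2\le n$, eventually $\log N\ge(\log n)/3$. Draw one block $G$ uniformly, independently of everything else, and put
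$$x_{it}=\varepsilon^{-1/2}D_t\xi_{it}\quad(i\in G),\qquad x_{it}=(1-D_t)\xi_{it}\quad(i\notin G).$$
Then
$$\mathbb E|x_{it}|^p\le(1+\varepsilon^{1-p/2}/s)\,\mathbb E|\xi_{it}|^p=(1+2^{p/2-1})\,\mathbb E|\xi_{it}|^p .$$
Since $k\log n=o(\varepsilon T)$, we may apply (C3) separately to the turbulent and calm dates. This gives (2) with constant $1/8$.

The family consists of the vectors $\theta_0=a\sum_{l=1}^se_{j_l}$, with one index $j_l$ in each block. Give it the uniform prior. Condition on $V=\Gamma$, on $G$, and on the indices in the other blocks. The remaining index is uniform on $N$ values. Formula (12) also holds given $G$, so any two of the corresponding laws have divergence
$$\frac{Ta^2\varepsilon^{2/q}}{\Gamma^2}\le\frac{C^2\log n}{\Gamma^2}\le\frac3{16}\log N .$$
By Fano's inequality (C4), the conditional error probability is eventually at least $1/2$. The maximal error probability is therefore at least $\Gamma^{-q}/2$.

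*Case 2: $\rho_2>\rho_1$.* Here $s\ge2$ for large $T$. Take $\varepsilon=s^{-p/(p-2)}$. Then $\varepsilon T\to\infty$, because eventually $s^{p/(p-2)}\le ks^{2/(p-2)}$. Let $f=(e_2+\dots+e_s)/\sqrt{s-1}$, and write $v^-=v-v_1e_1$ for any vector $v$. Put
$$x_t=(1-D_t)\{\xi_t^-+(f'\xi_t)e_1\}+D_t\,\varepsilon^{-1/2}\xi_{1t}f .$$
Since $\varepsilon^{1-p/2}=s^{p/2}$, we have $\mathbb E|x_{it}|^p\le(1+2^{p/2})\mathbb E|\xi_{it}|^p$.

On calm dates, $x_t'v=\xi_t'(v^-+v_1f)$. On turbulent dates, $x_t'v=\varepsilon^{-1/2}\xi_{1t}f'v$. If $v$ is $k$-sparse, then $v^-+v_1f$ is $2k$-sparse. Apply (C3) to the calm dates and the law of large numbers to the turbulent dates. With probability tending to one, all $k$-sparse $v$ satisfy
$$\|Xv\|_T^2\ge\tfrac18\big\{\|v^-+v_1f\|^2+(f'v)^2\big\}\ge\tfrac1{24}\|v\|^2 .$$
The last step uses $(c+v_1)^2+c^2\ge(c^2+v_1^2)/3$ with $c=f'v$.

The family consists of
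$$\theta=2a(e_2+\dots+e_s)\qquad\text{and}\qquad\bar\theta=\theta+a(e_1-f).$$
Their supports differ and have at most $s$ elements. All their non-zero entries are at least $a$. Since $x_t'(e_1-f)=-D_t\varepsilon^{-1/2}\xi_{1t}$, the divergence (12) equals
$$\frac{Ta^2\varepsilon^{2/q}}{2\Gamma^2}=\frac{a^2}{2\Gamma^2\rho_2^2}\le\frac1{32}.$$
By Pinsker's inequality (C4), the average error probability given $V=\Gamma$ is at least $7/16$. The maximal error probability is at least $7\Gamma^{-q}/16$.

In both cases the process is a mixture of i.i.d. sequences, hence strictly stationary. □

### B.7. Proof of Theorem 4

*(a)* Put $\xi_{it}=x_{it}u_t$ and $a_{it}=|x_{it}|\sigma_t$. Jensen's inequality gives $\mathbb Ea_{it}^m\le c_0$. By the Cauchy–Schwarz inequality,
$$\sum_ta_{it}\le T\|X_i\|_T\|\sigma\|_T,\qquad\max_t|\xi_{it}|\le T\|X_i\|_T\|U\|_T .$$
For a large constant $A$, both quantities are therefore at most $AT$ for all $i$, with probability arbitrarily close to one. On that event $\xi_{it}$ coincides with
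$$\bar\xi_{it}=I_{it}\,\xi_{it}\,I(|\xi_{it}|\le AT),\qquad I_{it}=I\Big(\sum_{j\le t}a_{ij}\le AT\Big).$$
The indicator $I_{it}$ is $\mathcal F_t$-measurable, and $\sum_tI_{it}a_{it}\le AT$.

Let $V_i=\sum_tI_{it}a_{it}^2$. Then $V_i\le(AT)^2$, and Hölder's inequality gives
$$V_i^{m-1}\le(AT)^{m-2}\sum_ta_{it}^m .$$
Consequently,
$$\mathbb EV_i^{m-1}\le c_0A^{m-2}T^{m-1},\qquad\sum_t\mathbb E|\bar\xi_{it}|^{2m-2}\le c_0A^{m-2}T^{m-1}.$$
Since $\mathbb E(\xi_{it}\mid\mathcal F_t)=0$, we also have
$$\sum_t|\mathbb E(\bar\xi_{it}\mid\mathcal F_t)|\le V_i/(AT)\le V_i^{1/2}.$$
Apply (C2) with exponent $2m-2$ to the centered variables. Together with the preceding bounds, it yields
$$\mathbb E\Big|T^{-1/2}\sum_t\bar\xi_{it}\Big|^{2m-2}\le C_mc_0A^{m-2}.$$
Markov's inequality and a union bound over $i$ prove (a).

*(b)* Lemma 1 gives (E1) and (E2), and part (a) gives (E3). Condition (E4) follows from $\mathbb E\|g_S\|^2\le c_0^{2/m}s/T$, and (E5) holds by the choice of $\lambda$. Lemma 3 and the argument of B.4 now apply unchanged.

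*(c)* Let $a=\min\{1,(n/T^{m-1})^{1/m}\}$. Draw a residue class modulo $T$ uniformly and call its dates *special*. The sample contains exactly one special date. Let $\zeta_t$ and $\zeta_t'$ be independent uniform signs.

For $j\in\{2,\dots,n\}$, define design $j$ as follows. At ordinary dates, $x_{jt}=0$, while the other regressors and $u_t$ are independent standard normal variables. At special dates, $x_t=\sqrt T\zeta_te_j$. Consider these laws:

- Under $P_{j,\pm}$, the design is $j$, $\theta_0=e_1\pm ae_j$, and $u_t=0$ at special dates.
- Under $P_0$, the index $j$ is drawn once uniformly, $\theta_0=e_1$, and $u_t=a\sqrt T\zeta_t'$ at special dates.

All of them are strictly stationary and have martingale difference errors. They satisfy $\mathbb Ex_{it}^2\le1$, $\mathbb Eu_t^2\le2$ and, with $\eta$ standard normal,
$$\mathbb E|x_{it}u_t|^m\le(\mathbb E|\eta|^m)^2+\frac{(aT)^m}{(n-1)T}\le(\mathbb E|\eta|^m)^2+2 .$$
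Column $j$ is orthogonal to the others and has $\|X_j\|_T=1$. Applying (C3) to the $T-1$ ordinary dates gives DESIGN with $\phi=1/4$, as well as $\max_i\|X_i\|_T=O_p(1)$.

Under $P_0$, the special observation satisfies $y_t=a\zeta_t\zeta_t'x_{jt}$, and $\zeta_t\zeta_t'$ is a uniform sign independent of the design. The law of the sample under $P_0$ is therefore exactly the average of its laws under the $P_{j,\pm}$. Either $P_0(\hat S\ne\{1\})\ge1/2$, or $P_{j,\pm}(\hat S=\{1\})\ge1/2$ for some $j$ and some sign. In both cases the estimator errs with probability at least $1/2$. □

## Appendix C. Auxiliary Results

In (C1) and (C2), $\{\xi_t\}$ is a square-integrable martingale difference sequence with conditional variances $v_t$.

**(C1)** (Bercu and Touati 2008, Theorem 2.1.) For $x,y>0$,
$$\Pr\Big(\Big|\sum_t\xi_t\Big|\ge x,\ \sum_t(\xi_t^2+v_t)\le y\Big)\le2e^{-x^2/(2y)} .$$

**(C2)** (Rosenthal's inequality; Hall and Heyde 1980, Theorem 2.12.) For $r\ge2$,
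$$\mathbb E\Big|\sum_t\xi_t\Big|^r\le C_r\Big\{\mathbb E\Big(\sum_tv_t\Big)^{r/2}+\sum_t\mathbb E|\xi_t|^r\Big\}.$$

**(C3)** (Davidson and Szarek 2001, Theorem II.13.) For $k\le R$, the singular values of an $R\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt R$ with probability at least $1-2e^{-x^2/2}$. Let $W$ be $R\times n$ standard Gaussian with $k\log n=o(R)$. A union bound shows that, with probability tending to one, $R\|v\|^2/2\le\|Wv\|^2\le2R\|v\|^2$ for all $k$-sparse $v$.

**(C4)** (Fano and Pinsker; see Tsybakov 2009, Chapter 2.) Suppose $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $K$. Every test between them has average error probability at least $1-(K+\log2)/\log N$. For $N=2$, this probability is at least $(1-\sqrt{K/2})/2$.
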